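# The Sensor Determines the Exponent of Finite-Horizon POMDP Planning with a Resettable Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the exponent at which the worst-case loss of planning in Partially Observable Markov Decision Processes (POMDPs) can decrease with the number of simulator calls. We consider finitely many actions, bounded rewards, arbitrary states and dynamics, and observation laws in a known but otherwise arbitrary family $\mathcal G$. The simulator provides no likelihoods, but it can be restarted from any state it has generated. Let $p_{\rm est}\ge2$ be the minimax sample exponent for estimating a mixture of $\mathcal G$ in total variation. We prove that the minimax exponent of planning equals $p_{\rm est}$ at every finite horizon $L\ge1$. For each $p>p_{\rm est}$, loss $\varepsilon$ is achieved with $C^L\varepsilon^{-p}$ calls. Discounted infinite-horizon planning takes polynomially many calls exactly when $p_{\rm est}<\infty$. For bounded $s$-Hölder observation densities on $[0,1]^k$, $s\le 1$, we obtain a Voronoi-based solver whose running-time exponent is arbitrarily close to the optimal value $2+k/s$. Restarts are needed for the general equality: for some family, planners that only simulate trajectories have a strictly larger exponent at horizon two.

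## 1 Introduction

POMDPs model an agent that must act on noisy measurements of a hidden state. Large instances are usually solved online, by calling a simulator of the system. POMCP [Silver and Veness, 2010] and its continuous variants [Sunberg and Kochenderfer, 2018] arrange these calls in a tree of histories.

Kong and Indelman [2026] give a finite-time analysis of such a search with continuous observations. Their solver, Voro-POMCPOW, needs no likelihoods, because it groups observations into Voronoi cells. For accuracy $\varepsilon$, their bound asks for a number of cells per node that is a power of $1/\varepsilon$. The size of the tree is therefore a power of $1/\varepsilon$ whose exponent is proportional to the horizon. This leaves two questions: must the exponent grow with the horizon, and which assumptions does a polynomial guarantee require? They also list infinite horizons as an open challenge.

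This work answers these questions for every class of POMDPs defined by a family of admissible observation laws. With a resettable simulator, planning over any finite horizon has the same exponent as estimating the law of a single observation. No metric, smoothness, likelihood bound or observability condition is imposed on the family.

Our contributions, all for finitely many actions and bounded rewards, are the following:

- We reduce planning to a one-step learning problem, with an arbitrarily small increase in the exponent and a factor exponential in the horizon (Theorem 1). For Hölder sensors the resulting solver is explicit and has a horizon-independent exponent, which the root estimate of a partition tree cannot have (Corollary 1, Proposition 1).
- We prove that the planning and estimation exponents coincide for every known sensor family and every finite horizon. We also characterize the families that admit discounted planning with polynomially many calls (Theorem 3).
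- We construct a family for which the equality fails if the simulator is never restarted (Theorem 4).

## 2 Background

Sparse sampling [Kearns et al., 2002] plans in MDPs at a cost independent of the state space, with an exponent proportional to the depth. Lim et al. [2023] extend it to continuous POMDPs whose observation density can be evaluated and whose importance weights are bounded. Kong and Indelman [2026] instead assume Hölder continuity of the belief update and of the optimal value, together with covering and ball-mass conditions. Our hypotheses concern only the sensor and are not comparable with theirs. For MDPs, Lev-Yehudi and Indelman [2026] obtain polynomial dependence on the horizon under additional conditions, and Mhammedi et al. [2024] study the benefit of restarts under function approximation.

Multilevel Monte Carlo [Heinrich, 1998; Giles, 2008] removes the growth of the exponent for nested expectations and Bellman equations [Syed and Wang, 2023; Beck et al., 2025]. These methods sample from the conditional law given the history. A POMDP simulator does not provide such samples, since a continuous observation never repeats. We borrow their telescoping scheme and fit each correction by a learner, as in multilevel regression [Haji-Ali et al., 2020]. We combine this with the reference-measure form of filtering [Elliott et al., 1995].

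On the statistical side, finite mixtures of smooth product densities can be estimated at one-dimensional rates [Vandermeulen and Ledent, 2021; Chhor et al., 2024]. Theorem 4 shows that estimating trajectory laws cannot give our result for general families. Yang [1999] shows that classification and estimation have equal rates for sufficiently rich classes. Our proof of an analogous fact for all convex classes uses the boosting principle that distinguishers yield approximators [Trevisan et al., 2009]. Our construction of a reference measure adapts the change-of-density idea of Maurey [1974] and Pisier [1986] to estimation errors.

## 3 Preliminary

### 3.1 Partially Observable Markov Decision Processes

A POMDP is a tuple $\langle\mathcal X,\mathcal A,\mathcal Z,\mathbb P_T,\mathbb P_Z,r,\gamma,b_0\rangle$. The spaces $\mathcal X$ and $\mathcal Z$ are standard Borel, $2\le|\mathcal A|<\infty$, $|r|\le1$ and $\gamma\in(0,1]$. The system evolves by
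$$x_0\sim b_0,\qquad x_{t+1}\sim\mathbb P_T(\cdot\mid x_t,a_t),\qquad z_{t+1}\sim g_{x_{t+1}},$$
where $g_x\triangleq\mathbb P_Z(\cdot\mid x)$. A policy $\pi$ chooses $a_t$ from the history $h_t=(a_0,z_1,\dots,a_{t-1},z_t)$. Its value is $V^\pi=\mathbb E\sum_{t=0}^L\gamma^tr(x_t,a_t)$, and $V^*=\sup_\pi V^\pi$. We allow $L=\infty$ when $\gamma<1$.

A *sensor family* $\mathcal G$ is any nonempty set of probability laws on $\mathcal Z$. A *$\mathcal G$-POMDP* has $g_x\in\mathcal G$ for every $x$. We write $\operatorname{conv}\mathcal G$ for the finite mixtures of $\mathcal G$, $\|u\|_1$ for the total variation norm of a signed measure, and $\langle\phi,u\rangle=\int\phi\,du$. For $\rho>1$ we put $\rho'=\rho/(\rho-1)$. Constants $C$ may change from line to line.

### 3.2 Planning with a Simulator

A *call* either draws a state from $b_0$, or takes an action $a$ and a previously generated state $x$ and returns a fresh sample $(x',z,r(x,a))\sim G(x,a)$. Each generated state is an opaque new handle. A *restart* is the repeated use of a handle.

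A *planner with budget $n$* knows $\mathcal G,\mathcal A,L,\gamma$. It controls one real episode, in which it sees only the observations. It may make $n$ calls in total, at any times. Its *loss* is $V^*$ minus its expected return.

We compare two exponents, with the convention $\inf\emptyset=\infty$:

- $p_L(\mathcal G)$ is the infimum of all $p>2$ for which planners with budget $n$ achieve loss $O(n^{-1/p})$, uniformly over $\mathcal G$-POMDPs of horizon $L$.
- $p_{\rm est}(\mathcal G)$ is the infimum of all $p>2$ for which an estimator based on $n$ independent samples from $g$ achieves $\mathbb E\|\hat g-g\|_1=O(n^{-1/p})$, uniformly over $g\in\operatorname{conv}\mathcal G$.

Our lower bounds use *guessing problems*. Assign a sign to each action, using both signs. From a fixed initial state, the first transition draws hidden variables, including a sign $y$. Actions do not affect the dynamics. The only reward is $y\cdot\operatorname{sign}(a_t)$ at one time $t$, after which the system enters a fixed absorbing state. Let $u(\cdot)=\mathbb E[y\,\mathbb 1\{z_{1:t}\in\cdot\}]$. A rule whose guess has mean $\phi(z_{1:t})\in[-1,1]$ satisfies
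$$V^\phi=\gamma^t\langle\phi,u\rangle,\qquad V^*=\gamma^t\|u\|_1.\tag{1}$$

## 4 Finite-time Analysis with a Sensor Learner

This section assumes that a one-step learning procedure is available. Section 5 shows that this assumption costs nothing in the exponent.

**Assumption 4.1 (Sensor learner).** The planner has a sampler for a probability measure $\mu$ on $\mathcal Z$ and a procedure $\mathsf{Learn}$. There are $\rho\in(1,2]$, $p_0\ge\rho'$ and $c\ge1$ such that, with $\|\cdot\|_\rho$ the norm of $L_\rho(\mu)$:

1. Every $g\in\mathcal G$ has a $\mu$-density, also written $g$, with $\|g\|_\rho\le c$.
2. Let $g$ be a random element of $\mathcal G$, and let $Y$ be a real label with any dependence on $g$. Given $(g,Y)$, let $z\sim g$. From $n$ independent copies of $(z,Y)$, $\mathsf{Learn}$ returns a function $\hat u$ with
$$\big(\mathbb E\|\hat u-\mathbb E[Yg]\|_\rho^\rho\big)^{1/\rho}\le c\,n^{-1/p_0}\big(\mathbb E|Y|^\rho\big)^{1/\rho}.$$

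### 4.1 Multilevel-Plan

Call $w=(a_0,z_1,a_1,\dots,z_t,a_t)$ a *word of length $t$*. Define
$$\alpha(x;a)=r(x,a),\qquad \alpha(x;a,z,w)=\mathbb E_{x'\sim\mathbb P_T(\cdot\mid x,a)}\big[g_{x'}(z)\,\alpha(x';w)\big].\tag{2}$$
Thus $\alpha(x;w)$ is the last reward of the word, weighted by the density of its observations. Put $U(w)=\mathbb E_{x\sim b_0}\alpha(x;w)$ and
$$Q(w)=U(w)+\gamma\int W(w,z)\,d\mu(z),\qquad W(h)=\max_aQ(h,a),\tag{3}$$
omitting the integral at length $L$. These are the Bellman equations multiplied by the density of the history, so no belief is ever normalized.

The expectation in (2) is the target of $\mathsf{Learn}$ with label $\alpha(x';w)$. The solver, Multilevel-Plan, computes this label recursively by restarting the simulator at $x'$. It writes the label as a sum of corrections of decreasing size, and fits the small, expensive corrections from few examples. Appendix A gives the algorithm.

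### 4.2 Theoretical Analysis

**Theorem 1 (Reduction to One-Step Learning).** *Let Assumption 4.1 hold and let $p>p_0$. There is $C=C(c,p_0,p,|\mathcal A|)$ such that, for every finite $L\ge1$, every $\varepsilon\in(0,1)$ and every $\mathcal G$-POMDP, Multilevel-Plan has loss at most $\varepsilon$ and its root estimate satisfies $\mathbb E|\hat V-V^*|\le\varepsilon$. The total number of calls, draws from $\mu$ and examples passed to $\mathsf{Learn}$ is at most*
$$C^L\varepsilon^{-p}.$$

*Proof sketch.* The property "error $2^{-l}$ at cost $2^{lp}$" is preserved, up to a constant factor, by each operation in (2) and (3). The proof is in Appendix B. ∎

By the Markov and Hoeffding inequalities, the median of $O(\log(2/\delta))$ independent root estimates is within $4\varepsilon$ of $V^*$ with probability at least $1-\delta$.

### 4.3 A Voronoi Learner

**Corollary 1.** *Let $(\mathcal Z,D)$ be a metric space that, for every $m$, has $m$ centers with covering radius $O(m^{-1/k})$. Let $\mu$ be a known probability measure, $0<s\le1$ and $B>1$. Let $\mathcal G$ consist of the $\mu$-densities with $g\le B$ and $|g(z)-g(z')|\le B\,D(z,z')^s$. Then Theorem 1 holds for every $p>2+k/s$. On $[0,1]^k$ with Lebesgue measure, the solver uses $O(kC^L\varepsilon^{-p})$ arithmetic operations.*

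*Proof.* Let $S(z)$ be the Voronoi cell of $z$. On cells of positive mass set
$$\hat u(z)=\frac1{n\,\mu(S(z))}\sum_{j\le n}Y_j\,\mathbb 1\{z_j\in S(z)\}.$$
The bias is at most $Cm^{-s/k}\mathbb E|Y|$. The integrated variance is at most
$$\frac1n\sum_S\frac{\mathbb E[Y^2g(S)]}{\mu(S)}\le \frac{Bm}{n}\,\mathbb EY^2.$$
Taking $m\asymp n^{k/(2s+k)}$ gives Assumption 4.1 with $\rho=2$ and $p_0=2+k/s$. Each fitted function is evaluated at only one point. With grid centers this takes $O(k)$ operations per example. ∎

On the cube, the classical minimax rate of density estimation is $n^{-s/(2s+k)}$ [see Yang and Barron, 1999]. Theorem 3 will therefore show that the exponent $2+k/s$ is optimal for the planning loss. A tree built from the same cells has an exponent that grows with the horizon.

**Proposition 1.** *Take the family of Corollary 1 on $[0,1]^k$, and a finite $L\ge2$. There are a $\mathcal G$-POMDP and $c_L>0$ with the following property. Every policy whose last action depends on $z_{1:L-1}$ only through a label with $n$ values has loss at least $c_Ln^{-2/(k(L-1))}$.*

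The proof is in Appendix C. Consider $n$ simulations of Voro-POMCPOW, with a rollout policy that ignores states and observations. Given the earlier simulations, each one follows a policy of this kind: the label is the last existing node of depth at most $L-1$ that it visits. Hence the mean return at the root has bias at least $c_Ln^{-2/(k(L-1))}$, for any bonus and any widening schedule.

## 5 Finite-time Analysis for Arbitrary Sensors

An estimator that is accurate in total variation is not enough for Theorem 1. Errors at different states may have disjoint supports, and then averaging does not reduce them. Assumption 4.1 rules this out by asking for an $L_\rho$ guarantee under one reference measure. We now show that this stronger guarantee is available on all finite subfamilies, with uniform constants.

### 5.1 Theoretical Analysis

**Theorem 2 (Existence of a Learner).** *Let $q>2$, and choose $\rho\in(1,2)$ with $\rho'>q$. Suppose that one of the following holds for all $n\ge1$:*

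*(a) Every $g\in\operatorname{conv}\mathcal G$ is estimated from $n$ samples, by a common estimator, with expected error at most $c_0n^{-1/q}$.*

*(b) For some fixed horizon $1\le L\le\infty$, a planner with budget $n$ has loss at most $c_0n^{-1/q}$ on all $\mathcal G$-POMDPs.*

*Then every finite subfamily of $\mathcal G$ satisfies Assumption 4.1 with $p_0=\rho'$. The constant $c$ depends only on $c_0,q,\rho$, and on $\gamma$ in case (b).*

*Proof sketch.* Samples from $h$ independent instances can be pooled into one larger sample from their mixture. The posterior errors of the instances must therefore cancel, which bounds their $\rho$-th moments pointwise. A martingale argument converts a planner into an estimator, and a minimax argument selects $\mu$. The proof is in Appendix D. ∎

Combining the two theorems gives the main result.

**Theorem 3 (Exact Planning Exponent).** *For every sensor family $\mathcal G$ and every finite horizon $L\ge1$,*
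$$\boxed{\,p_L(\mathcal G)=p_{\rm est}(\mathcal G).\,}$$
*For each $p>p_{\rm est}(\mathcal G)$ there is $C=C(\mathcal G,p,|\mathcal A|)$ such that, for all finite $L\ge1$ and $\varepsilon\in(0,1)$, a budget of $C^L\varepsilon^{-p}$ suffices for loss at most $\varepsilon$ and $\mathbb E|\hat V-V^*|\le\varepsilon$. If $\gamma<1$, then*
$$p_{\rm est}(\mathcal G)\le p_\infty(\mathcal G)\le p+\frac{\log C}{\log(1/\gamma)}.$$
*In particular, discounted planning is possible with $\mathrm{poly}(1/\varepsilon)$ calls if and only if $p_{\rm est}(\mathcal G)<\infty$.*

*Proof sketch.* Either hypothesis of Theorem 2 forces $\mathcal G$ to be totally bounded, so it can be replaced by a fine finite net. The learner then serves both as an estimator and, by Theorem 1, as the basis of a planner. The proof is in Appendix E. ∎

**Remark 1 (Interpretation).** The observation densities of the modified LightDark problem of Kong and Indelman [2026] are analytic and uniformly bounded on a fixed complex neighborhood of the observation interval. Projection onto polynomials of degree $O(\log n)$ gives $p_{\rm est}=2$. That problem thus admits the rate $n^{-1/2+o(1)}$ at every fixed horizon, without likelihoods. An exponential factor in $L$ is unavoidable in general: for $\gamma=1$, finding a single rewarded action sequence takes order $|\mathcal A|^L$ calls, whatever the sensor.

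### 5.2 The Role of Restarts

A *trajectory planner* never passes the same handle to the simulator twice. The root searches of Corrected-POMCP and Voro-POMCPOW use the simulator in this way. Theorem 3 fails for such planners, however they process their data.

**Theorem 4.** *There is a sensor family on a countable space with $p_L(\mathcal G)\le8$ for every finite $L\ge1$, for which trajectory planners at horizon two have exponent at least $250/31>8$.*

*Proof sketch.* Each sensor emits a weak signal in clutter, and an uncluttered tag. For one observation, the tag nearly determines the signal. For two correlated observations, all terms involving a tag can cancel while the signal survives. The proof is in Appendix F. ∎

## 6 Conclusion

For POMDPs specified by a sensor family and accessed through a resettable simulator, a finite horizon does not change the exponent of planning. That exponent is the one for estimating a single observation law. Any one-step learner satisfying Assumption 4.1 can be turned into a planner with essentially its own exponent.

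**Limitations.** We determine exponents, and our constants are large. The general learner depends on $\mathcal G$ and is nonconstructive, so running time is controlled only when an efficient learner is given. The lower bound in Theorem 3 concerns the planning loss; estimating $V^*$ alone could be easier. The exact discounted exponent remains open. We report no experiments.

# Supplementary Materials

## A Algorithm and Parameter Design

Put $\bar p=(p_0+p)/2$ and $n_j=\lceil2^{j\bar p}\rceil$. For a sequence of randomized procedures $\hat f_0,\hat f_1,\dots$, write $\Delta\hat f_i=\hat f_i-\hat f_{i-1}$, with $\hat f_{-1}=0$. Every sample and every recursive evaluation below is fresh. $\mathsf{Mean}$ denotes the sample mean.

**Algorithm 1 (Multilevel-Plan).**
$$\begin{aligned}
\hat\alpha_l(x;a)&=r(x,a)&&\text{(one call)},\\
\hat\alpha_l(x;a,z,w)&=\sum_{i=0}^l\mathsf{Learn}\big[(z_j,\Delta\hat\alpha_i(x_j;w))_{j\le n_{l-i}}\big](z),&&(x_j,z_j)\sim G(x,a),\\
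\hat U_l(w)&=\sum_{i=0}^l\mathsf{Mean}\big[(\Delta\hat\alpha_i(x_j;w))_{j\le n_{l-i}}\big],&&x_j\sim b_0,\\
\hat Q_l(w)&=\hat U_l(w)+\gamma\sum_{i=0}^l\mathsf{Mean}\big[(\Delta\hat W_i(w,z_j))_{j\le n_{l-i}}\big],&&z_j\sim\mu,\\
\hat W_l(h)&=\max_a\hat Q_l(h,a).
\end{aligned}$$
The sum in $\hat Q_l$ is omitted at length $L$. At the real history $h_t$, the planner plays a maximizer of $\hat Q_l(h_t,\cdot)$. The root estimate $\hat V$ is $\hat W_l(\emptyset)$, clipped to $[-L-1,L+1]$. The level is $l=\lceil\log_2(C_2^L/\varepsilon)\rceil$, with $C_2$ from Appendix B.

## B Proof of Theorem 1

For a random function $f$ of $z_{1:t}$, let $\|f\|_\star=(\mathbb E\int|f|^\rho d\mu^t)^{1/\rho}$. Cost counts calls, draws from $\mu$ and examples. Say that $f$ has a *$K$-scheme* if, for all $l\ge0$,
$$\|f\|_\star\le K,\qquad\|\hat f_l-f\|_\star\le K2^{-l},\qquad\text{one evaluation of }\hat f_l\text{ costs at most }K2^{lp}.$$
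This implies $\|\Delta\hat f_i\|_\star\le3K2^{-i}$. Since $p_0<\bar p<p$, summing geometric series gives
$$\sum_{i=0}^ln_{l-i}^{-1/p_0}2^{-i}\le C2^{-l},\qquad\sum_{i=0}^ln_{l-i}2^{ip}\le C2^{lp}.\tag{4}$$

**Step 1: Weighted rewards.** At length zero, $\alpha$ has a $1$-scheme. Suppose that at length $t$ it has a $K$-scheme, $K\ge1$, for every state and every action sequence. Consider a word $(a,z,w)$ of length $t+1$. Minkowski's inequality in (2) bounds the norm of $\alpha(x;a,z,w)$ by $cK$.

Fix $w$. Given $x_j$, the label $\Delta\hat\alpha_i(x_j;w)$ is independent of $z_j$, so Assumption 4.1 applies. Raise its bound to the power $\rho$ and integrate over the observations in $w$. By Fubini's theorem, the $i$-th summand of $\hat\alpha_l$ is within $3cKn_{l-i}^{-1/p_0}2^{-i}$, in $\|\cdot\|_\star$, of
$$\mathbb E\big[g_{x'}(z)\,\Delta\hat\alpha_i(x';w)\big].$$
These targets sum to $\mathbb E[g_{x'}(z)\hat\alpha_l(x';w)]$. By Minkowski's inequality this is within $cK2^{-l}$ of $\alpha(x;a,z,w)$. The cost is at most $\sum_in_{l-i}(2+2K2^{ip})$. By (4) we obtain a $CK$-scheme. Hence $\alpha$ has a $C^t$-scheme at length $t$.

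**Step 2: Bellman recursion.** For independent centered variables and $1\le\rho\le2$, we have $\mathbb E|\sum X_j|^\rho\le2\sum\mathbb E|X_j|^\rho$ [von Bahr and Esseen, 1965]. So the mean of $n$ independent copies of $Y$ satisfies
$$\big(\mathbb E|\mathsf{Mean}-\mathbb EY|^\rho\big)^{1/\rho}\le4n^{-1/\rho'}\big(\mathbb E|Y|^\rho\big)^{1/\rho}.\tag{5}$$
Since $\rho'\le p_0$, the argument of Step 1 applies with (5) in place of the learner's guarantee. It gives a $C^{t+1}$-scheme for $U$ at length $t$. It also turns a $K$-scheme for $W(w,z)$ into a $CK$-scheme for $\int W(w,z)d\mu(z)$.

Finally, $|\max_as_a-\max_as'_a|\le\sum_a|s_a-s'_a|$. So $K$-schemes for the functions $Q(\cdot,a)$ give an $|\mathcal A|K$-scheme for $W$. By backward induction on the length, every $Q$ and $W$ has a $C_1^L$-scheme.

**Step 3: Loss.** For a policy $\pi$ and a word $w=(h_t,a_t)$, put $\pi[w]=\prod_{i\le t}\pi(a_i\mid h_i)$. Integrating out the states gives
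$$V^\pi=\sum_{t=0}^L\gamma^t\sum_{a_{0:t}}\int\pi[w]\,U(w)\,d\mu^t.$$
Substituting (3) and telescoping,
$$V^\pi=W(\emptyset)-\sum_{t=0}^L\gamma^t\sum_{a_{0:t}}\int\pi[w]\big(W(h_t)-Q(w)\big)d\mu^t.\tag{6}$$
Thus $V^*=W(\emptyset)$.

The planner uses fresh randomness at each step, so it is a randomized policy. Its action $\hat a$ at $h$ satisfies $W(h)-Q(h,\hat a)\le2\sum_a|\hat Q_l-Q|(h,a)$. Bound the probabilities of the earlier actions in (6) by one. The loss and $\mathbb E|\hat V-V^*|$ are then at most
$$2(L+1)|\mathcal A|^{L+1}C_1^L2^{-l}\le C_2^L2^{-l}\le\varepsilon.$$
The total cost is at most $(L+1)C_1^L2^{lp}\le C^L\varepsilon^{-p}$. ∎

## C Proof of Proposition 1

Let $d=k(L-1)$, and let $\xi\in[0,1]^d$ list the coordinates of $z_{1:L-1}$. Put $v_i=d\,z_{L,1}-(i-1)$, where $z_{L,1}$ is the first coordinate of $z_L$. Take a smooth $\psi\ge0$ that is supported in $[0,1]$ and equals one on $[1/4,3/4]$. Set
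$$f=\sum_{i\le d}(\xi_i-v_i)\,\psi(v_i).$$

Every smooth function $\varphi$ on the cube is a linear combination of $1$ and $1+\delta(\varphi-\int\varphi)$, which lie in $\mathcal G$ for small $\delta>0$. So $f$ is a finite linear combination of products of members of $\mathcal G$. Let the hidden state select one product, with probability proportional to the absolute value of its coefficient, and let $y$ be the sign of that coefficient. This is a guessing problem at time $L$ with $u$ proportional to $f$.

By conditioning on any random bits, we may assume that the policy is deterministic. By (1), its loss is proportional to $\int\ell(\xi)d\xi$, where $\ell(\xi)$ is the integral of $|f|$ over those $z_L$ at which the guess has the wrong sign.

Let $\xi,\xi'\in[1/4,3/4]^d$ share a label. Whenever $v_i$ lies between $\xi_i$ and $\xi'_i$, the guess is wrong for one of them. Hence
$$\ell(\xi)+\ell(\xi')\ge\frac{\|\xi-\xi'\|_2^2}{4d}.$$
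So the points of $[1/4,3/4]^d$ with $\ell\le\tau$ form $n$ sets of diameter at most $\sqrt{8d\tau}$. For $\tau$ a small multiple of $n^{-2/d}$, these sets fill at most half of that cube. Therefore $\int\ell\ge2^{-d-1}\tau$. ∎

## D Proof of Theorem 2

Both hypotheses pass to subfamilies, so assume that $\mathcal G$ is finite. The constants $C$ below do not depend on $\mathcal G$. Let $\mathcal C=\operatorname{conv}\mathcal G$ and $\lambda=\sum_{g\in\mathcal G}g$. Until $\mu$ is constructed, we identify measures with their $\lambda$-densities.

A *prior* is the law of a random element $g$ of $\mathcal C$. For real $n\ge0$, let $D_n$ be an unordered sample from $g$ whose size is Poisson with mean $n$. Put $\bar g_n=\mathbb E[g\mid D_n]\in\mathcal C$. For $\varrho\in\{1,\rho\}$ define
$$\mathcal R_\varrho(n)=\sup_{\text{priors}}\int\big(\mathbb E|g(z)-\bar g_n(z)|^\varrho\big)^{1/\varrho}d\lambda(z).$$

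We use two elementary facts. First, by Chebyshev's inequality, $D_n$ has at least $n/2$ points except with probability at most $4/n$. Second, if $\tilde g$ is measurable with respect to a $\sigma$-field $\mathcal F$, then the triangle and Jensen inequalities give
$$\mathbb E\|g-\mathbb E[g\mid\mathcal F]\|_1\le2\,\mathbb E\|g-\tilde g\|_1.\tag{7}$$

**Step 1: Pooling independent instances.** We claim that
$$\mathcal R_\rho(n)\le8\sum_{j\ge1}2^{j/\rho'}\,\mathcal R_1(2^jn).\tag{8}$$

Fix a prior and take $h$ independent copies $(g^i,D^i_n)$. Put $u_i=g^i-\bar g^i_n$ and $F=h^{-1}\sum_ig^i\in\mathcal C$. Given $F$, the union of the samples is a Poisson sample from $F$ of mean size $hn$. Moreover,
$$h^{-1}\sum_iu_i=F-\mathbb E[F\mid D_n^1,\dots,D_n^h].$$
Applying (7) to $F$ gives $\mathbb E\|\sum_iu_i\|_1\le2h\,\mathcal R_1(hn)$.

For fixed $z$, the variables $u_i(z)$ are independent and centered. With independent random signs $\sigma_i$, symmetrization gives
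$$\mathbb E\max_i|u_i(z)|\le\mathbb E\Big|\sum_i\sigma_iu_i(z)\Big|\le2\,\mathbb E\Big|\sum_iu_i(z)\Big|.$$
Let $X_z^*$ be the decreasing rearrangement of $|u_1(z)|$ on $(0,1)$. The maximum is at least $X_z^*(1/h)$ with probability at least $1-1/e>1/2$. Hence
$$\int X_z^*(1/h)\,d\lambda(z)\le8h\,\mathcal R_1(hn).$$
Splitting $(0,1)$ into dyadic intervals gives
$$\big(\mathbb E|u_1(z)|^\rho\big)^{1/\rho}\le\sum_{j\ge1}2^{-j/\rho}X_z^*(2^{-j}).$$
Integrating over $z$ proves (8).

**Step 2: Bounding the Bayes errors.** We show that $\mathcal R_1(n)\le Cn^{-1/q}$ for $n\ge1$. In case (a), apply the given estimator to $\lceil n/2\rceil$ randomly chosen points of $D_n$, output zero if there are too few, and use (7).

Consider case (b). For $g,g'\in\mathcal C$, form the following guessing problem at time one. The sign $y$ is uniform. The hidden state also selects a member of $\mathcal G$, using the mixture weights of $g$ if $y=1$ and those of $g'$ otherwise. Here $u=(g-g')/2$.

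Handles are opaque, and the second transition leads to the absorbing state. So any $N$ calls, including restarts, can be answered from a list of $N$ independent pairs $(y,z)$ drawn in advance. Given that list, the planner's mean guess is a function $\phi$ of the real observation. By (1), $N$ samples from each of $g$ and $g'$ yield $\phi:\mathcal Z\to[-1,1]$ with
$$\mathbb E\langle\phi,g-g'\rangle\ge\|g-g'\|_1-CN^{-1/q}.\tag{9}$$

Fix a prior and an integer $T\ge1$. Reveal $T+1$ batches from $g$ in turn, conditionally independent and each of Poisson size with mean $n\ge1$. Let $M_t\in\mathcal C$ be the posterior mean after $t$ batches. The pooled sample is sufficient, so $M_t=\bar g_{tn}$.

Apply (9) with $g'=M_t$ and $N=\lceil n/2\rceil$. Use batch $t+1$ for the samples from $g$, and generate those from $M_t$ directly. Set $\phi=0$ if the batch is too small. Then $\phi$ depends only on the first $t+1$ batches and on independent randomness, so
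$$\mathbb E\|g-M_t\|_1-Cn^{-1/q}\le\mathbb E\langle\phi,g-M_t\rangle=\mathbb E\langle\phi,M_{t+1}-M_t\rangle\le\mathbb E\|M_{t+1}-M_t\|_1.\tag{10}$$

Burkholder's [1966] inequality states that $\mathbb E(\sum d_t^2)^{\rho/2}\le C_\rho\mathbb E|\sum d_t|^\rho$ for martingale differences $d_t$ and $\rho>1$. Together with the Cauchy–Schwarz and Jensen inequalities, it gives for each $z$
$$\sum_{t=1}^T\mathbb E|M_{t+1}(z)-M_t(z)|\le C\sqrt T\,\big(\mathbb E|g(z)-M_1(z)|^\rho\big)^{1/\rho}.$$
After integration over $z$, the right side of (10) is at most $C\mathcal R_\rho(n)/\sqrt T$ for some $t\le T$. By (7),
$$\mathcal R_1((T+1)n)\le CT^{-1/2}\,\mathcal R_\rho(n)+Cn^{-1/q},\tag{11}$$
where $C$ does not depend on $T$.

Let $\Gamma=\sup_{n\ge1}n^{1/q}\mathcal R_1(n)$. This is finite. Indeed, the span of $\mathcal G$ has a finite orthonormal basis of bounded functions in $L_2(\lambda)$, and estimating the coefficients gives error $O_{\mathcal G}(n^{-1/2})$. Since $\rho'>q$, (8) gives $\mathcal R_\rho(n)\le C\Gamma n^{-1/q}$. Insert this in (11), and use $\mathcal R_1\le2$ for arguments below $T+1$:
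$$\Gamma\le C(T+1)^{1/q}\big(T^{-1/2}\Gamma+1\big).$$
Because $q>2$, a large constant $T$ makes the coefficient of $\Gamma$ at most $1/2$. Thus $\Gamma\le C$.

In both cases, (8) now yields
$$\mathcal R_\rho(n)\le Cn^{-1/q}\qquad(n\ge1).\tag{12}$$
The sample $D_1$ is empty with probability $1/e$, independently of $g$, and then $\bar g_1=\mathbb Eg$. So every prior also satisfies
$$\int\big(\mathbb E\,g(z)^\rho\big)^{1/\rho}d\lambda\le1+e\,\mathcal R_\rho(1)\le C.\tag{13}$$

**Step 3: One reference measure.** Fix $n=2^j$ with $j\ge0$. Choose a finite set $\mathcal P_n\subset\mathcal C$ whose mixture weights form an $n^{-3}$-net of the simplex in $\ell_1$. Consider pairs $(\hat g,\nu)$, where $\hat g$ is a $\mathcal C$-valued function of $D_n$ and $\nu$ is a probability density bounded away from zero. Put
$$J_g(\hat g,\nu)=\mathbb E_g\int|\hat g-g|^\rho\,\nu^{1-\rho}\,d\lambda.$$
This is the $\rho$-th moment of the $L_\rho(\nu)$ distance between the $\nu$-densities of $\hat g$ and $g$. It is finite. It is also jointly convex in $(\hat g,\nu)$, because $|a|^\rho b^{1-\rho}$ is the perspective of $|a|^\rho$.

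Given a prior on $\mathcal P_n$, let $\omega(z)=(\mathbb E|g(z)-\bar g_n(z)|^\rho)^{1/\rho}$. Take $\hat g=\bar g_n$ and $\nu\propto\omega+\tau$. The prior mean of $J_g$ is at most $(\int(\omega+\tau)d\lambda)^\rho$, whose limit as $\tau\downarrow0$ is at most $\mathcal R_\rho(n)^\rho$.

For finitely many real convex functions on a convex set, the minimax theorem gives
$$\inf\max_gJ_g=\max_{\text{priors}}\inf\mathbb EJ_g.$$
By (12), some pair $(\hat g,\nu_{j+1})$ therefore has $J_g^{1/\rho}\le Cn^{-1/q}$ for all $g\in\mathcal P_n$. The same argument with $\hat g=0$ and (13) gives $\nu_0$ with $\int g^\rho\nu_0^{1-\rho}d\lambda\le C$ for all $g\in\mathcal G$.

Let $\mu$ be the probability measure with density
$$\sum_{j\ge0}\frac{\nu_j}{(j+1)(j+2)}.$$
Replacing $\nu_j$ by $\mu$ multiplies the norms above by at most $(j+2)^2$. From now on, densities are taken with respect to $\mu$. We have $\|g\|_\rho\le C$ on $\mathcal C$, which is part 1 of Assumption 4.1.

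Every $g\in\mathcal C$ is within $Cn^{-3}$, in $L_\rho(\mu)$, of a member of $\mathcal P_n$. Their Poisson samples can be coupled to agree except with probability $n^{-2}$. Errors are bounded by $C$, so the guarantee extends to all of $\mathcal C$.

Given exactly $N\ge2$ samples, use the largest $n=2^j\le N/2$ and draw the Poisson size. It exceeds $N$ with probability at most $2/N$. In that case, and when $N=1$, output a fixed element of $\mathcal C$. Fix $\bar q\in(q,\rho')$ to absorb the logarithmic factor. We obtain $\mathcal C$-valued estimators with
$$\big(\mathbb E\|\hat g_N-g\|_\rho^\rho\big)^{1/\rho}\le CN^{-1/\bar q}\qquad(g\in\mathcal C,\ N\ge1).\tag{14}$$

**Step 4: Labels.** Round each nonzero label at random, without bias, to an adjacent element of $\{\pm2^j:j\in\mathbb Z\}$. This preserves the target and at most doubles $|Y|$.

For each such value $v$, let $\pi_v=\mathbb P(Y=v)$, and let $g_v\in\mathcal C$ be the law of $z$ given $Y=v$. The target is $\sum_vv\pi_vg_v$. Let $N_v$ count the examples with label $v$, and let $\hat g_v$ be the estimator (14) applied to them. Define
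$$\mathsf{Learn}=\sum_{v:N_v>0}v\,\frac{N_v}n\,\hat g_v.$$

Let $\sigma=(\mathbb E|Y|^\rho)^{1/\rho}$, which we may assume is positive and finite, and put $M=\sigma n^{1/\rho}$. For $|v|\le M$ set $\bar\pi_v=\min\{1,(\sigma/|v|)^\rho\}$. Then $\bar\pi_v\ge\max\{\pi_v,1/n\}$. Condition on the labels and apply (14). The error of term $v$, in the norm of Assumption 4.1, is at most
$$\frac{C|v|}n\Big[\big(\mathbb EN_v^{\rho(1-1/\bar q)}\big)^{1/\rho}+\sqrt{n\pi_v}\Big]\le\frac{C|v|}n\,(n\bar\pi_v)^{1-1/\bar q}.$$
Here we used Jensen's inequality, $\rho(1-1/\bar q)<1$ and $\bar q>2$. These bounds increase geometrically with $|v|$, so they sum to at most $CM/n=C\sigma n^{-1/\rho'}$.

For the remaining terms put $Y^+=|Y|\mathbb 1\{|Y|>M\}$. Their total error in $L_\rho(\mu)$ is at most $C(n^{-1}\sum_jY_j^++\mathbb EY^+)$. We have $\mathbb EY^+\le\sigma^\rho M^{1-\rho}=\sigma n^{-1/\rho'}$. By (5), these terms also contribute at most $C\sigma n^{-1/\rho'}$. This proves part 2 with $p_0=\rho'$. ∎

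## E Proof of Theorem 3

**Step 1: Total boundedness.** Suppose that either hypothesis of Theorem 2 holds. Let $\mathcal G_0\subset\mathcal G$ be finite and $\tau$-separated in $\|\cdot\|_1$. By (14), there is $N=N(\tau)$, independent of $\mathcal G_0$, such that each of the disjoint events $A_g=\{\|\hat g_N-g\|_1<\tau/2\}$ has probability at least $1/2$ under its $g\in\mathcal G_0$.

Let $\mathbb P_\mu$ denote probability when the samples are drawn from $\mu$. Hölder's inequality gives $1/2\le C^N\mathbb P_\mu(A_g)^{1/\rho'}$. Summing the probabilities of the disjoint events gives $|\mathcal G_0|\le(2C^N)^{\rho'}$. So $\mathcal G$ has a finite $\tau$-net for every $\tau>0$.

**Step 2: Lower bound.** Let $1\le L\le\infty$ and $p_L<q<\rho'$, so that hypothesis (b) holds. Given $n$, apply (14) to a finite $n^{-2}$-net $\mathcal G_0\subset\mathcal G$. Each $g\in\operatorname{conv}\mathcal G$ is within $n^{-2}$ of a mixture of $\mathcal G_0$. Samples of size $n$ from the two laws can be coupled to agree except with probability $1/n$. The estimator thus has error $O(n^{-1/\rho'})$ on $\operatorname{conv}\mathcal G$. Letting $\rho'\downarrow p_L$ gives $p_{\rm est}\le p_L$.

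**Step 3: Upper bound.** Let $p_{\rm est}<q<\rho'<p$, so that hypothesis (a) holds. By Theorems 1 and 2, every finite $\mathcal G_0\subset\mathcal G$ has a planner with loss and root error at most $\varepsilon/2$. Its budget $n\le C^L\varepsilon^{-p}$ does not depend on $\mathcal G_0$.

Take $\mathcal G_0$ to be a $\tau$-net. Given a $\mathcal G$-POMDP, replace each $g_x$ by its nearest member of $\mathcal G_0$. All calls and real observations in the two models can be coupled to agree except with probability $(n+L)\tau$. Returns and root estimates are bounded by $L+1$. Hence $V^*$, the planner's value and its expected root error each change by $O((L+1)(n+L)\tau)$. For small enough $\tau$, the planner for $\mathcal G_0$ has loss and root error at most $\varepsilon$ on every $\mathcal G$-POMDP.

**Step 4: Infinite horizon.** Choose the least $L\ge1$ with $\gamma^{L+1}/(1-\gamma)\le\varepsilon$. Plan for horizon $L$ and act arbitrarily afterwards. The loss is at most $3\varepsilon$, and the budget is $C^L\varepsilon^{-p}=O(\varepsilon^{-p-\log C/\log(1/\gamma)})$. ∎

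## F Proof of Theorem 4

We use Kashin's theorem [see Pisier, 1989, Chapter 6]. There is an absolute constant $\kappa$ such that a uniformly random subspace of $\mathbb R^N$ of dimension $2N/3$ satisfies, with probability greater than $1/2$,
$$\sqrt N\,\|v\|_2\le\kappa\|v\|_1\quad\text{for all }v\text{ in the subspace}.\tag{15}$$
For each $N\in\{3,6,12,\dots\}$ we can therefore fix an orthogonal decomposition $\mathbb R^N=E_0\oplus E_1\oplus E_2$, with equal dimensions, such that (15) holds on $E_0\oplus E_1$ and on $E_0\oplus E_2$. Let $P_0,P_1,P_2$ be the orthogonal projections.

**The family.** Put $m=N^{48}$ and $\tau=N^{-7}$. Let
$$\mathcal Z_N=\{0,1,2\}\times[m]\times[N]\times\{\pm1\}.$$
We call the first coordinate the *part*: part 0 carries the signal, and parts 1 and 2 carry the tags. The space $\mathcal Z$ is the disjoint union of all $\mathcal Z_N$ and one extra point $*$.

For $\iota\in\{1,2\}$, $i\in[m]$ and $v\in\{\pm e_1,\dots,\pm e_N\}$, the sensor $g_{N,\iota,i,v}$ outputs:

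- with probability $1/N$, a uniform point of part 0 of $\mathcal Z_N$;
- for each $\beta\in\{0,\iota\}$, with probability $\tau$, the point $(\beta,i,j,\sigma)$, where $j$ is uniform and $\mathbb E[\sigma\mid j]=(P_\beta v)_j$;
- otherwise, the point $*$.

Let $\mathcal G$ consist of all these sensors.

**Step 1: One observation.** On $\mathcal Z_N$, a mixture is described by weights $w_{\iota i}\ge0$ with sum at most one, and by vectors $v_{\iota i}$ with $\|v_{\iota i}\|_1\le w_{\iota i}$. The tag point $(\iota,i,j,\sigma)$ has mass $\frac\tau{2N}(w_{\iota i}+\sigma(P_\iota v_{\iota i})_j)$.

For two mixtures, write $\Delta$ for differences of parameters. Let $d$ be their $\ell_1$ distance on parts 1 and 2, plus the absolute difference of their total masses on $\mathcal Z_N$. Then $d$ bounds each of
$$\tau\sum|\Delta w_{\iota i}|,\qquad\frac\tau N\sum\|P_\iota\Delta v_{\iota i}\|_1,\qquad\frac1N\Big|\sum\Delta w_{\iota i}\Big|.$$
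Their distance on part 0 is at most the first and third of these quantities plus $\frac\tau N\sum\|P_0\Delta v_{\iota i}\|_1$. By (15), every vector $v$ satisfies
$$\|P_0v\|_1\le\sqrt N\,\|v-P_\iota v\|_2\le\kappa\big(\|v\|_1+\|P_\iota v\|_1\big).$$
So the distance between the two mixtures on $\mathcal Z_N$ is at most $C(d+N^{-8})$.

On $K$ points of total mass $w$, the empirical measure has expected $\ell_1$ error at most $\sqrt{Kw/n}$. We distinguish two cases.

- *Case $n>N^{64}$.* The set $\mathcal Z_N$ has $6mN$ points and mass at most $2/N$. The empirical measure has error at most $CN^{24}n^{-1/2}\le Cn^{-1/8}$.
- *Case $n\le N^{64}$.* Estimate parts 1 and 2 by zero or by the empirical measure, whichever has the smaller bound. The error is at most $\min\{N^{-7},2N^{21}n^{-1/2}\}\le2n^{-1/8}$. Estimate the total mass by its frequency. A mixture closest to these estimates in $d$ has error at most $C(n^{-1/8}+N^{-8})\le Cn^{-1/8}$ on $\mathcal Z_N$.

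There are $O(\log n)$ regions with $N\le n$. The others have total mass $O(1/n)$, and the mass of $*$ is estimated by its frequency. Thus $p_{\rm est}\le8$, and Theorem 3 gives $p_L\le8$.

**Step 2: Two observations without restarts.** Fix $N$ and an unknown $\theta\in\{\pm1\}^{m\times m}$. Consider the guessing problem at time two in which $i,i',v,y$ are independent and uniform, and
$$z_1\sim g_{N,1,i,v},\qquad z_2\sim g_{N,2,i',\,y\theta_{ii'}v}.$$
Each sensor is affine in $v$. We have $\mathbb Ev=0$ and $\mathbb Evv^\top=I/N$, and $P_0P_2=P_1P_0=P_1P_2=0$. So the law of $(z_1,z_2)$ given $y$ is
$$\bar P+y\sum_{i,i'}\theta_{ii'}f_{ii'},$$
where $\bar P$ depends on neither $\theta$ nor $y$. The signed measures $f_{ii'}$ have disjoint supports, and
$$f_{ii'}\big((0,i,j,\sigma),(0,i',j',\sigma')\big)=\frac{\tau^2\sigma\sigma'(P_0)_{jj'}}{4m^2N^3}.$$

The uniform outputs give $\bar P\ge1/(4m^2N^4)$ at these points, so $|f_{ii'}|\le\bar P/2$. We have $\sum_{j,j'}(P_0)_{jj'}^2=N/3$. Applying (15) to the columns of $P_0$, whose Euclidean norms are at most one, gives $\sum_{j,j'}|(P_0)_{jj'}|\ge N^{3/2}/(3\kappa)$. Consequently,
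$$\sum_{z_1,z_2}\frac{f_{ii'}^2}{\bar P}\le\frac{\tau^4}{3m^2N}=\frac{N^{-125}}3,\qquad\sum_{i,i'}\|f_{ii'}\|_1\ge\frac{N^{-31/2}}{3\kappa}.$$

A trajectory planner with budget $n$ can be run from $n$ independent triples $(y,z_1,z_2)$ drawn in advance. Its mean guess $\phi$ is a function of this list. Flipping one sign $\theta_{ii'}$ changes the law of a triple by at most $\frac83N^{-125}$ in chi-square divergence, and hence in Kullback–Leibler divergence. For $n=\lfloor N^{125}/8\rfloor$, Pinsker's inequality shows that the two laws of the list differ by at most $1/2$ on any event.

For uniform $\theta$, it follows that $\mathbb E[\theta_{ii'}\langle\phi,f_{ii'}\rangle]\le\|f_{ii'}\|_1/2$. By (1), some $\theta$ has loss at least $\gamma^2N^{-31/2}/(6\kappa)$. Since $N$ is arbitrarily large, a rate $O(n^{-1/p})$ requires $p\ge250/31$. ∎
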